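# Conjunctive features of bounded width: a short proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Classification; Feature generation; Conjunctive queries; Generalized hypertree width; Graph coloring

**Abstract.** Barceló, Baumgartner, Dalmau and Kimelfeld proved that, for conjunctive features of bounded generalized hypertree width, separability and classification take polynomial time, although the separating features may have to be exponentially large. We give a short proof that starts from the definitions and invokes no earlier theorem. The algorithms evaluate one explicit classifier. The lower bound follows from greedy coloring and a count of edges, and it is stronger than the original: a database of size $O(n+m)$, over a fixed schema, forces $m$ distinct features with at least $2^n$ atoms each.

## 1. Introduction

*Context.* In the framework of Kimelfeld and Ré [7], a sequence of queries turns each entity of a database into a vector of signs, and a linear classifier labels the vector. Barceló, Baumgartner, Dalmau and Kimelfeld [1] studied this framework for the class $\mathbf{GHW}(k)$ of conjunctive queries (CQs) of generalized hypertree width at most $k$. Their main result has three parts, each for fixed $k\ge1$:

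- whether such features can separate the positive from the negative examples is decidable in polynomial time [1, Theorem 5.3];
- separation may require linearly many features, one of them exponentially large [1, Theorem 5.7];
- new entities can nevertheless be classified in polynomial time [1, Theorem 5.9].

*The problem.* The proof in [1], which is the only one we know, imports its main steps. The algorithms rest on the existential cover game of Chen and Dalmau [5] and on a construction of weights from [7]. The lower bound rests on a family of databases with exponentially large separators [1, Proposition 5.8]. That family is not constructed in [1]; the reader has to extract it from the PTIME-completeness proof of Kolaitis and Panttaja [8]. Three further claims then turn it into a training database.

Related size bounds concern other settings. For modal formulas, which are tree-shaped, an exponential bound is due to Figueira and Gorín [6], with an elementary proof by Wißmann, Milius and Schröder [13]. Lichter and Vinall-Smeeth [10] treat homomorphism *counts* from graphs of bounded treewidth, using compressed parity constructions and new games. Berkholz and Chen [2] treat equivalent rewritings with few variables, using monotone circuit lower bounds.

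*Our proposal.* The principal simplification is in the lower bound. We use a layered database whose homomorphisms are proper colorings. A query that distinguishes two elements of level $i$ contains a minimal obstruction to recoloring. Greedy coloring forces large degrees in this obstruction, while bounded width forces it to be sparse. Hence it doubles in size $i$ times.

For the algorithms, we write down the features and the weights and then evaluate them. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Features | Conjunctions of pairwise separators, and the game theorems of [5] | Formula (1) |
| Weights | A topological sort, and a construction from [7] | Formula (3) |
| Size bound | Extraction from [8], then two transfer claims | Greedy coloring and an edge count |
| Dimension bound | A second gadget with $m-1$ new symbols | The same database and lemma as the size bound |

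Several of our ideas are known. Formula (1) is the usual translation of a pebble game into logic, as in Kolaitis and Vardi [9], and its evaluation is the consistency method of [5]. Formula (3) is a closed form of the triangular argument of [7], in the manner of the folklore conversion of decision lists into threshold functions. The majority argument in Lemma 4.3 comes from [1, Theorem 7.4]. That the leaves of a colored tree can force the color of its root is familiar from frozen colorings [3,4]. Layered examples occur in [13], and Postle and Thomas [11,12] use exponential growth of neighborhoods in color-critical graphs. We have not seen this coloring argument applied to the size of queries.

*Our results.* Theorems 4.2, 4.5 and 4.7 prove the three parts. Two of them gain something. The lower bound gives $m$ large features instead of one, over a schema that depends only on $k$. The classification algorithm uses the same features and weights for every evaluation database.

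*Further results.* Our classifier also minimizes the training error, so the results of [1] on approximate separability for $\mathbf{GHW}(k)$ need no separate algorithm. We do not revisit the results of [1] on other regularizations and query languages.

*Organization of the paper.* Sections 2 and 3 contain the definitions, and Section 4 contains the proof. Section 5 treats approximate separability, and Section 6 concludes.

## 2. Preliminaries

*Databases and homomorphisms.* A *database* $D$ is a finite set of facts $R(a_1,\dots,a_t)$ over a relational schema, and $\mathsf{dom}(D)$ is its set of elements. Its size $|D|$ counts the occurrences of relation symbols and elements. A *homomorphism* between databases is a map on elements that sends facts to facts.

*Conjunctive queries.* A CQ $q(x)$ is a conjunction of relational atoms, without constants, in which all variables but $x$ are existentially quantified. It *selects* $a$ in $D$, written $a\in q(D)$, if some homomorphism from its set of atoms to $D$ sends $x$ to $a$. A formula built from atoms with $\wedge$ and $\exists$ is read as a CQ by renaming its bound variables apart and moving the quantifiers to the front.

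*Linear classifiers.* Given weights $w_1,\dots,w_p$ and a threshold $w_0$, the classifier $\Lambda_{\bar w}$ sends $\bar b\in\{1,-1\}^p$ to $1$ if $\sum_{i=1}^p w_ib_i\ge w_0$, and to $-1$ otherwise.

## 3. The separability problem

*The framework.* We use the definitions of [1,7]. The schema has a unary symbol $\eta$, and the members of $\eta(D)$ are the *entities* of $D$. A *feature* is a CQ $q(x)$ containing the atom $\eta(x)$. A *statistic* is a sequence $\Pi=(q_1,\dots,q_p)$ of features. It gives an entity $e$ the vector $\Pi^D(e)$, whose $i$th entry is $1$ if $e\in q_i(D)$ and $-1$ otherwise.

A *training database* is a pair $(D,\lambda)$ with $\lambda:\eta(D)\to\{1,-1\}$. We exclude the trivial case $\eta(D)=\emptyset$. The pair $(\Pi,\Lambda_{\bar w})$ *separates* $(D,\lambda)$ if $\Lambda_{\bar w}(\Pi^D(e))=\lambda(e)$ for all entities $e$; we then also say that $\Pi$ separates it. If this can be done with features from a class $\mathcal L$, then $(D,\lambda)$ is *$\mathcal L$-separable*.

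*The computational problems.* In both problems the schema is part of the input, and its arity is not bounded.

> **Problem:** $\mathcal L$-Sep
> **Input:** A training database $(D,\lambda)$
> **Output:** Whether $(D,\lambda)$ is $\mathcal L$-separable

> **Problem:** $\mathcal L$-Cls
> **Input:** An $\mathcal L$-separable $(D,\lambda)$, and a database $D'$ over the same schema
> **Output:** Labels $\lambda'$ for $\eta(D')$ such that one pair $(\Pi,\Lambda_{\bar w})$, with features in $\mathcal L$, separates both $(D,\lambda)$ and $(D',\lambda')$

## 4. Bounded generalized hypertree-width

From now on, $k\ge1$ is fixed.

### 4.1. Background

*Hypertree-width.* A *tree decomposition* of $q(x)$ is a tree whose nodes $t$ carry *bags* $\chi(t)$ of quantified variables, subject to two conditions:

1. the variables of each atom lie in $\chi(t)\cup\{x\}$ for some $t$;
2. the nodes whose bags contain a given variable form a connected subtree.

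The query belongs to $\mathbf{GHW}(k)$ if it has a decomposition in which every bag is covered by the variables of at most $k$ of its atoms.

*The feature of an entity.* Fix $D$ and $a\in\eta(D)$. A *block* is a set consisting of $a$ and the elements of $k$ facts of $D$, with repetitions allowed. There are at most $|D|^k$ blocks, and $\{a\}$ is one of them because $\eta(a)$ is a fact.

Regard the elements of $D$ as variables. For a block $B$, let $\varphi_B^0$ be the conjunction of all facts of $D$ whose elements lie in $B$. Define

$$
\varphi_B^{j+1}\;:=\;\varphi_B^0\;\wedge\bigwedge_{C\text{ a block}}\exists (C\setminus B)\;\varphi_C^{j}.\tag{1}
$$

The set of free variables of $\varphi_B^j$ is $B$. Put $J:=|D|^{2k+1}$, and let $q_a(x)$ be $\varphi_{\{a\}}^J$ with $a$ renamed to $x$.

**Lemma 4.1.** *For every $a\in\eta(D)$:*

1. *$q_a$ is a feature in $\mathbf{GHW}(k)$, and $a\in q_a(D)$.*
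2. *Given $D$, $a$ and any database $D'$, the set $q_a(D')$ is computable in polynomial time.*
3. *If $q\in\mathbf{GHW}(k)$ and $a\in q(D)$, then $q_a(D)\subseteq q(D)$.*

**Proof.** *Item 1.* Consider the recursion tree of (1). At a node with block $B$, each element of $B$ is represented by a variable. This variable is inherited from the parent if the element lies in the parent's block, and is fresh otherwise. The element $a$ is represented by $x$ throughout.

Take as the bag of the node its variables other than $x$. Both conditions on a decomposition then hold. The node's copy of $\varphi_B^0$ includes the $k$ facts that define $B$, and these cover the bag. Finally, $q_a$ contains $\eta(x)$, and sending each variable to the element it represents shows that $a\in q_a(D)$.

*Item 2.* Let $M_B^j$ be the set of maps $B\to\mathsf{dom}(D')$ that satisfy $\varphi_B^j$ in $D'$. A map in $M_B^0$ is determined by the images of $\eta(a)$ and of the $k$ facts that define $B$. So $M_B^0$ has at most $|D'|^{k+1}$ members and can be listed in polynomial time. By (1),

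$$
M_B^{j+1}=\{g\in M_B^0 \mid \text{for each block } C,\text{ some } g'\in M_C^j \text{ agrees with } g \text{ on } B\cap C\}.\tag{2}
$$

After $J$ rounds of (2), each taking polynomial time, we read $q_a(D')$ from $M_{\{a\}}^J$.

*Item 3.* Take $D'=D$. By induction, (2) gives $M_B^{j+1}\subseteq M_B^j$. The sets $M_B^0$ have at most $J$ members in total, and once a round changes nothing, no later round does. Hence $M_B^{J+1}=M_B^J$ for all $B$.

Let $b\in q_a(D)$, and let $h$ be a homomorphism from $q$ to $D$ with $h(x)=a$. Take a decomposition witnessing $q\in\mathbf{GHW}(k)$, and attach a root with an empty bag. Since $h$ sends the atoms covering $\chi(t)$ to facts, $h(\chi(t))$ lies in a block $B_t$. At the root, choose $B_t=\{a\}$.

We select maps $g_t\in M_{B_t}^J$ from the root downward, starting with $a\mapsto b$. As $M_B^J=M_B^{J+1}$, equation (2) lets each map agree with its parent's on their common domain. In particular, $g_t(a)=b$ for all $t$. Set

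$$
g(y):=g_t(h(y))\qquad\text{for } y\in\chi(t)\cup\{x\}.
$$

By connectedness, this does not depend on $t$. Each atom $A$ of $q$ has its variables in some $\chi(t)\cup\{x\}$. Then $h(A)$ is a conjunct of $\varphi_{B_t}^0$, so $g(A)=g_t(h(A))\in D$. Thus $g$ is a homomorphism with $g(x)=b$, and $b\in q(D)$. □

### 4.2. Separability

**Theorem 4.2.** *There is a polynomial-time algorithm for $\mathbf{GHW}(k)$-Sep.*

We construct an optimal classifier and test whether it makes an error. For entities $a,b$ of $D$, write $a\preceq b$ if $b\in q_a(D)$. By items 1 and 3 of Lemma 4.1, this holds exactly when every feature in $\mathbf{GHW}(k)$ that selects $a$ also selects $b$. So $\preceq$ is a preorder. We call two entities *equivalent* if each precedes the other.

Let $s:=|\eta(D)|$ and $\rho(a):=|\{b\mid b\preceq a\}|$. Define

$$
\Pi_*:=(q_a)_{a\in\eta(D)},\qquad w_a:=\lambda(a)\,s^{\rho(a)},\qquad w_0:=-\sum_{a\in\eta(D)}w_a,\tag{3}
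$$

and let $\Lambda_*$ be the resulting classifier. With this threshold, an entity $e$ of any database $D'$ gets the label $1$ exactly when

$$
\sum_{a\,:\,e\in q_a(D')}w_a\;\ge\;0.\tag{4}
$$

**Lemma 4.3.** *No statistic with features in $\mathbf{GHW}(k)$, combined with any classifier, makes fewer errors on $(D,\lambda)$ than $(\Pi_*,\Lambda_*)$.*

**Proof.** Every such pair, ours included, is constant on each equivalence class $K$. If the labels in $K$ are tied, both constants make the same number of errors. It therefore suffices to show that we output the majority label when $\sum_{a\in K}\lambda(a)\ne0$. For $e\in K$ and $D'=D$, the sum in (4) is

$$
s^{\rho(e)}\sum_{a\in K}\lambda(a)\;+\sum_{a\preceq e,\ a\notin K}\lambda(a)\,s^{\rho(a)}.
$$

The second sum has fewer than $s$ terms, each with $\rho(a)<\rho(e)$. Its absolute value is thus below $s^{\rho(e)}$, and the first sum determines the sign. □

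**Proof of Theorem 4.2.** Lemma 4.1(2) gives $\preceq$ in polynomial time. It therefore also gives the weights, which have polynomially many bits. Evaluate (4) on every entity of $D$, and accept if there is no error. This is correct by Lemmas 4.1(1) and 4.3. □

### 4.3. Feature generation

The recursion tree of $q_a$ has depth $J$ and branching at most $|D|^k$. Writing out (3) therefore recovers [1, Proposition 5.6].

**Proposition 4.4.** *If $(D,\lambda)$ is $\mathbf{GHW}(k)$-separable, then a separating statistic with $|\eta(D)|$ features in $\mathbf{GHW}(k)$ can be generated in time $2^{|D|^{O(1)}}$.*

Neither the linear dimension nor the exponential size can be avoided.

**Theorem 4.5.** *There is a schema, depending only on $k$, over which the following holds. For all $n,m\ge1$, some training database $(D,\lambda)$ of size $O(n+m)$ has these properties:*

1. *It is $\mathbf{GHW}(1)$-separable, and hence $\mathbf{GHW}(k)$-separable.*
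2. *Every separating statistic of CQs has at least $m$ features.*
3. *Every separating statistic with features in $\mathbf{GHW}(k)$ has at least $m$ features with at least $2^n$ atoms each.*

The width restriction in item 3 is implicit in the statement of [1, Theorem 5.7] and explicit in its proof. It is necessary. Without it, we could take for $q_a$ the conjunction of all facts of $D$, with $a$ free, and the proof of Lemma 4.3 would give separating features of linear size.

*The database.* Let $r:=16k$ and $N:=n+m-1$. The elements of $D$ are the pairs $(i,c)$, with *level* $i\in\{0,\dots,N\}$ and *color* $c\in\{1,\dots,r\}$. All of them are entities. The other facts use unary symbols $U_1,\dots,U_r$ and a binary symbol $E$:

$$
U_c\big((0,c)\big)\quad\text{for all } c,\qquad\qquad E\big((i,c),(i-1,d)\big)\quad\text{for } 1\le i\le N \text{ and } c\ne d.
$$

The labeling $\lambda$ is positive exactly on the elements of color $1$. Since $r$ is a constant, $|D|=O(n+m)$.

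One lemma yields both the dimension bound and the size bound.

**Lemma 4.6.** *Let $1\le i\le N$, and let $q(x)$ be a CQ that selects $(i,c)$ but not $(i,c')$ in $D$. Then:*

1. *All elements of $q(D)$ have level $i$.*
2. *If $q\in\mathbf{GHW}(k)$, then $q$ has at least $2^i$ atoms.*

**Proof.** Let $y\mapsto(\ell(y),\gamma(y))$ be a homomorphism from $q$ to $D$ that sends $x$ to $(i,c)$. Let $G$ be the undirected graph on the variables of $q$ whose edges are given by the $E$-atoms. Then $\gamma$ is a proper coloring of $G$, and $\ell$ changes by exactly one along each edge. Call a variable *marked* if it occurs in some atom $U_d(y)$. Marked variables have level $0$, so $x$ is not marked.

Call a set $S$ of variables *good* if the induced graph $G[S]$ has a proper coloring with colors $1,\dots,r$ in which

- each marked $y\in S$ has color $\gamma(y)$, and
- $x$, if it belongs to $S$, has color $c'$.

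The set of all variables is not good. Indeed, such a coloring $\gamma'$ would give a homomorphism $y\mapsto(\ell(y),\gamma'(y))$ sending $x$ to $(i,c')$. Let $S$ be an inclusion-minimal set that is not good.

**Claim 1.** *The graph $G[S]$ is connected and contains $x$ and a marked variable. Each unmarked $y\in S\setminus\{x\}$ has at least $r$ neighbors in $S$.*

**Proof.** If any assertion failed, $S$ would be good. If $G[S]$ is disconnected, color its components separately, using minimality. If $x\notin S$, use $\gamma$. If $S$ has no marked variable, use $\gamma$ with $c$ and $c'$ exchanged. If an unmarked $y\ne x$ has fewer than $r$ neighbors in $S$, color $S\setminus\{y\}$ by minimality and give $y$ a color that its neighbors avoid. □

Thus a path of $E$-atoms joins $x$ to a marked variable. Every homomorphism from $q$ to $D$ puts that variable on level $0$, and each atom of the path fixes the difference between the levels of its two variables. So all homomorphisms put $x$ on the same level. This proves item 1.

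Now suppose that $q\in\mathbf{GHW}(k)$. We need the standard fact that bounded width implies sparsity.

**Claim 2.** *Every set $W$ of variables spans at most $2k|W|$ edges of $G$.*

**Proof.** Root a decomposition witnessing $q\in\mathbf{GHW}(k)$. Its bags have at most $2k$ variables, since all atoms are unary or binary. For a quantified variable $y$, let $t_y$ be the highest node whose bag contains $y$.

Adjacent quantified variables $y,z$ share a bag, and both $t_y$ and $t_z$ lie on the path from that bag to the root. Say $t_y$ is at least as deep as $t_z$. Then $z\in\chi(t_y)$ by connectedness, and we charge the edge to $y$. We also charge each edge $\{x,y\}$ to $y$. Every edge is now charged to one of its ends, and no variable receives more than $(2k-1)+1$ charges. □

Let $S_j$ be the ball of radius $j$ around $x$ in $G[S]$. By Claim 1, $|S_1|\ge2$. For $1\le j<i$, the ball $S_j$ has no variable of level $0$, and hence no marked variable. So each member of $S_j\setminus\{x\}$ has at least $r=16k$ neighbors in $S_{j+1}$. Summing the degrees in $G[S_{j+1}]$ and applying Claim 2, we get

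$$
4k\,|S_{j+1}|\;\ge\;16k\,(|S_j|-1)\;\ge\;8k\,|S_j|.
$$

Hence $|S|\ge|S_i|\ge2^i$. The connected graph $G[S]$ then has at least $2^i-1$ edges. These come from distinct $E$-atoms, and a marked variable supplies one more atom. □

**Proof of Theorem 4.5.** Define

$$
\psi_{0,c}(x):=\eta(x)\wedge U_c(x),\qquad
\psi_{i,c}(x):=\eta(x)\wedge\bigwedge_{d\ne c}\exists y\,\big(E(x,y)\wedge\psi_{i-1,d}(y)\big).
$$

The only element with an $E$-edge to every $(i-1,d)$, $d\ne c$, is $(i,c)$. By induction, $\psi_{i,c}(D)=\{(i,c)\}$. The $E$-atoms of $\psi_{i,c}$ form a tree rooted at $x$. Giving each variable the bag formed by itself and its parent, with $x$ omitted, shows that $\psi_{i,c}\in\mathbf{GHW}(1)$. The statistic $(\psi_{0,1},\dots,\psi_{N,1})$, with all weights $1$ and threshold $-N$, separates $(D,\lambda)$. This proves item 1.

Now let $\Pi$ be any separating statistic. For each of the $m$ levels $i=n,\dots,N$, the entities $(i,1)$ and $(i,2)$ have different labels, so some feature of $\Pi$ selects exactly one of them. By Lemma 4.6(1), these $m$ features are distinct. If they belong to $\mathbf{GHW}(k)$, then each has at least $2^n$ atoms by Lemma 4.6(2). □

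### 4.4. Classification

**Theorem 4.7.** *There is a polynomial-time algorithm for $\mathbf{GHW}(k)$-Cls. The statistic and classifier that justify its output depend only on $(D,\lambda)$.*

**Proof.** Compute the weights as in Theorem 4.2, and the sets $q_a(D')$ by Lemma 4.1(2). Output the labeling $\lambda'$ given by (4). The pair $(\Pi_*,\Lambda_*)$ separates $(D',\lambda')$ by the definition of $\lambda'$. Since $(D,\lambda)$ is $\mathbf{GHW}(k)$-separable, the pair also separates $(D,\lambda)$, by Lemma 4.3. □

## 5. Approximate separability

Lemma 4.3 does not assume that the training database is separable. We therefore also recover [1, Theorem 7.4 and Corollary 7.5].

**Corollary 5.1.** *Given any training database $(D,\lambda)$, each of the following can be done in polynomial time:*

1. *finding a $\mathbf{GHW}(k)$-separable labeling that differs from $\lambda$ on as few entities as possible;*
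2. *deciding, for a given $\epsilon$, whether features in $\mathbf{GHW}(k)$ and a linear classifier can achieve at most $\epsilon|\eta(D)|$ errors;*
3. *labeling a given database $D'$ according to such a pair with the fewest errors on $(D,\lambda)$.*

**Proof.** For item 1, evaluate (4) on $D$. For item 2, count the resulting errors. For item 3, evaluate (4) on $D'$. Lemma 4.3 gives optimality in each case. □

## 6. Final remarks

The lower bound uses width only through Claim 2, which needs only that bags have at most $2k$ variables. Over our schema, this also holds when each bag has a fractional cover by atoms of total weight at most $k$, as one sees by summing the covering constraints. Theorem 4.5 therefore holds unchanged for fractional hypertree width, one of the extensions proposed in [1].

*Future work.* For fixed $k$, the worst-case size of separating features lies between $2^{\Omega(|D|)}$ and $2^{O(|D|^{2k+1}\log|D|)}$. Our argument does not determine the correct exponent. It would be interesting to know whether an equally elementary construction makes the power of $|D|$ grow with $k$, as happens for homomorphism counts [10].

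## References

[1] P. Barceló, A. Baumgartner, V. Dalmau, B. Kimelfeld, Regularizing conjunctive features for classification, J. Comput. Syst. Sci. 119 (2021) 97–124.

[2] C. Berkholz, H. Chen, Compiling existential-positive queries to bounded-variable fragments, in: PODS, 2019; arXiv:2611.26869.

[3] N. Bhatnagar, J. Vera, E. Vigoda, D. Weitz, Reconstruction for colorings on trees, arXiv:0711.3664.

[4] G.R. Brightwell, P. Winkler, Random colorings of a Cayley tree, in: Contemporary Combinatorics, Bolyai Soc. Math. Stud. 10, 2002.

[5] H. Chen, V. Dalmau, Beyond hypertree width: decomposition methods without decompositions, in: CP, 2005, pp. 167–181.

[6] S. Figueira, D. Gorín, On the size of shortest modal descriptions, in: Advances in Modal Logic 8, 2010.

[7] B. Kimelfeld, C. Ré, A relational framework for classifier engineering, in: PODS, 2017, pp. 5–20.

[8] P.G. Kolaitis, J. Panttaja, On the complexity of existential pebble games, in: CSL, 2003, pp. 314–329.

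[9] P.G. Kolaitis, M.Y. Vardi, On the expressive power of Datalog: tools and a case study, J. Comput. Syst. Sci. 51 (1995) 110–134.

[10] M. Lichter, H. Vinall-Smeeth, An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability, arXiv:2611.03579, 2026.

[11] L. Postle, R. Thomas, Hyperbolic families and coloring graphs on surfaces, arXiv:1609.06749, 2016.

[12] L. Postle, R. Thomas, Five-list-coloring graphs on surfaces: the many faces far-apart generalization of Thomassen's theorem, arXiv:2108.12880, 2021.

[13] T. Wißmann, S. Milius, L. Schröder, Quasilinear-time computation of generic modal witnesses for behavioural inequivalence, Log. Methods Comput. Sci. 18 (2022); arXiv:2203.11175.
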